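# Steering $K$-Nearest Neighbor Classification Using Anatomy Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anatomy changes no data value; the publisher only decides which records share a group. This paper asks how much that decision controls a $k$-nearest neighbor classifier trained on the release. For attributes with a joint density, we characterize exactly which classifiers the nearest neighbor rule can be made to converge to. We show that 1) groups of three make the plain 1-NN rule reach the Bayesian error for every such distribution, while groups of two do not; 2) groups of three can also drive the error on a noiseless problem to one; and 3) with larger groups of constant size, a near-linear time grouping algorithm gives 1-NN the minimax convergence rate for Lipschitz densities.

## I. Introduction

Anatomy [3] splits a dataset into groups of $l$ records and hides, within each group, which sensitive value belongs to which individual. Mancuhan and Clifton [1] learn from such a release by joining its two tables and running the $k$-nearest neighbor classifier ($k$-NN) on all $Nl$ resulting rows. They state an analogue of the Cover–Hart bound [4], which places the asymptotic error between the Bayesian error and twice that. They present their analysis as valid for any assignment of records to groups. They also observe that anatomized 1-NN sometimes beats 1-NN on the original data.

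This suggests a question: *as the assignment varies, which classifiers and error rates can anatomized $k$-NN produce?* The publisher seems to have little power. Every original record stays in the join with its original label, and the learner is fixed.

The power turns out to be large. The join also contains rows that combine two different records, and the grouping can position these rows much more finely than the spacing of the data. Two such rows, on opposite sides of a record, cancel that record's vote. Our contributions are as follows.

1. We give a necessary and sufficient condition for a classifier to be the limit of anatomized 1-NN under some grouping.
2. We show that, for $l\ge3$, a grouping computed from the training data makes $k$-NN Bayes consistent for fixed odd $k$. For $l=2$ and $k=1$ this is guaranteed up to label noise $1/3$, and $1/3$ is sharp.
3. We show that no Cover–Hart bound holds for all groupings. With $l=3$, the error can tend to one although the Bayesian error is zero.
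4. We give an $O(N\log N)$ grouping algorithm under which 1-NN is minimax optimal.

Sections II and III cover related work and notation. Section IV proves the characterization, and Section V derives the error bounds. Section VI treats the convergence rate.

## II. Related Work

The closest work is that of Mancuhan and Clifton on nearest neighbor [1] and support vector [2] classifiers. The analysis in [1] models the rows of the join as i.i.d., which leaves out the effect studied here. Chen et al. [5] study learning when the pairing of inputs and labels is hidden in a graph of candidate pairs. They give rates for graphs chosen independently of the data, and show that a data-dependent graph can force a constant excess error. Choosing a release to help the learner was studied by Iyengar [6] for generalization and by Chen et al. [7] for aggregated labels.

Kontorovich and Weiss [8], Hanneke et al. [9], and Xue and Kpotufe [10] obtain consistent or rate-optimal variants of 1-NN by discarding or relabeling records. Poisoning attacks on $k$-NN insert freely chosen points [11] or flip labels [12]. Shumailov et al. [13] attack stochastic gradient descent using only the order of the data.

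We borrow three tools. Squeezing a Voronoi cell between two new points is a familiar move in Voronoi games (see [14] for the game). We also use Pippenger's form of the Frankl–Rödl matching theorem [15], [16], and the counting argument for quasirandom graphs [17].

To our knowledge, no earlier work determines what the grouping can do to anatomized $k$-NN, or shows that anonymization alone can make 1-NN consistent.

## III. Definitions and Notations

A record is $(Z,Y)$ with $Z=(X,S)$. Here $X\in\mathbb R^d$, $d\ge1$, holds the identifying attributes, $S\in\mathbb R$ is the sensitive attribute, and $Y\in\{0,1\}$ is the label. The $N$ training records and an unprotected test record are i.i.d. with law $P$.

The theory in [1] assumes a smooth density. We assume, except in Proposition 1, that $Z$ has a density $f=f_0+f_1$, where $P(Z\in B,Y=c)=\int_Bf_c$. The integer $l\ge2$ is fixed and divides $N$.

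**Definition 1.** A *grouping* is a partition of the training records into groups of size $l$. It may depend on the training data and on auxiliary randomness.

The sensitive values are almost surely distinct, so every grouping is $l$-diverse.

**Definition 2** ([1]). The *anatomized training data* $D_A$ has a row at position $(X_i,S_j)$ with label $Y_i$ for all $i,j$ in the same group. The *anatomized $k$-NN classifier* $g_N^k$, for odd $k$, takes the majority label of the $k$ nearest rows in Euclidean distance.

We call a row *true* if $i=j$ and *mixed* otherwise. Distance ties have probability zero.

Let $R(g)=P(g(Z)\ne Y)$ and $R_N^k=E\,R(g_N^k)$. Put $\eta=f_1/f$ and $R^*(z)=\min\{\eta(z),1-\eta(z)\}$. The Bayes classifier $g^*$ has error $R^*=E\,R^*(Z)$, and
$$R(g)-R^*=\int(1-2R^*(z))\,\mathbf 1\{g(z)\ne g^*(z)\}\,f(z)\,dz.\tag{1}$$

**Definition 3.** A classifier $g$ is *enforceable* if some sequence of groupings has $\Pr[g_N^1(Z)\ne g(Z)]\to0$.

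**Definition 4.** A *coupling* is an exchangeable law $\gamma$ of $l$ records, each with marginal $P$. The *group law* $\hat\gamma_N$ of a grouping is the empirical law of a uniformly chosen group listed in random order.

Given $\gamma$, let $q_c$ be the density of the absolutely continuous part of the measure
$$B\mapsto\gamma\big((X_1,S_2)\in B,\ Y_1=c\big).$$
Given also a target classifier $g$, put
$$w(z)=f_{1-g(z)}(z),\qquad q(z)=q_{g(z)}(z),\qquad u=\Big(w-\frac{l-1}{2}\,q\Big)_+ .$$
Thus $w$ measures the true rows that disagree with $g$, and $(l-1)q$ measures the mixed rows that agree with it.

Finally, $r=N^{-1/(d+1)}$, $\rho_k(z)$ is the distance from $z$ to its $k$th nearest *true* row, and $\omega$ is the volume of the unit ball in $\mathbb R^{d+1}$. The bounded Lipschitz distance, which metrizes weak convergence, is written $\|\cdot\|_{BL}$.

## IV. Limits of Anatomized $k$-NN

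### A. Two Lemmas

The first lemma says that a small fraction of the rows has little influence, wherever those rows are placed.

**Lemma 1.** *Fix $k$ and $\alpha>0$. There are $L,\delta>0$ such that $\limsup_N\Pr[\rho_k(Z)>Lr]\le\alpha$ and*
$$\limsup_N\Pr[\operatorname{dist}(Z,\mathcal E_N)\le\rho_k(Z)+r]\le\alpha$$
*for all random finite sets $\mathcal E_N$ that are independent of the test point and have $E|\mathcal E_N|\le\delta N$.*

*Proof.* For almost every $z$, the number of true rows in the ball $B(z,Lr)$ converges in law to a Poisson variable of mean $\omega L^{d+1}f(z)$. By dominated convergence, $\limsup_N\Pr[\rho_k(Z)>Lr]\to0$ as $L\to\infty$. For any $T$, the second probability is at most
$$\Pr[\rho_k(Z)>Lr]+\Pr[f(Z)>T]+T\omega(L+1)^{d+1}\delta .$$
Take $L$ and $T$ large, and then $\delta$ small. ∎

The second lemma positions the mixed rows. It uses the following published result, stated in its matching form.

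**Pippenger's theorem** ([15]; [16, §4.7]). *For all $t\ge2$, $M\ge1$ and $\alpha>0$ there is $\beta>0$ with the following property. Let $\Delta\ge1/\beta$. Suppose that a $t$-uniform hypergraph on $\nu$ vertices has all degrees at most $M\Delta$, all but $\beta\nu$ degrees in $(1\pm\beta)\Delta$, and at most $\beta\Delta$ edges through any two vertices. Then it has at least $(1-\alpha)\nu/t$ disjoint edges.*

**Lemma 2.** *Fix $\varepsilon>0$, cubes $I_1,\dots,I_l\subset\mathbb R^d$ and intervals $J_1,\dots,J_l$, all of side $\tau$. For $1\le a,b\le l$, let $\Xi_{ab}$ be a list of $n$ i.i.d. uniform points in $I_a\times J_b$. The lists may depend on each other arbitrarily. With probability tending to one, there are at least $(1-\varepsilon)n$ arrays $(\xi_{ab})$, with $\xi_{ab}=(x_{ab},s_{ab})\in\Xi_{ab}$ and no list entry used twice, each satisfying*
$$|(x_{aa},s_{bb})-\xi_{ab}|\le\varepsilon n^{-1/(d+1)}\quad\text{for all }a,b.$$

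In other words, if the diagonal entries form a group, its mixed rows land next to the off-diagonal entries.

*Proof.* Choose $\lambda>0$ so small that $p=1-e^{-\lambda}>(1-\varepsilon)\lambda$ and $\tau\sqrt{d+1}\,\lambda^{1/(d+1)}\le\varepsilon$. Let $m=\lceil(n/\lambda)^{1/(d+1)}\rceil$. Cut $I_a$ into a set $\mathcal I_a$ of $m^d$ equal cubes, and $J_b$ into a set $\mathcal J_b$ of $m$ equal intervals. Treat these $2l$ sets as disjoint. Let $G_{ab}\subset\mathcal I_a\times\mathcal J_b$ be the set of boxes that contain a point of $\Xi_{ab}$.

For $U\subset\mathcal I_a$ and $V\subset\mathcal J_b$, moving one point changes $|G_{ab}\cap(U\times V)|$ by at most one. By the bounded differences inequality, this count deviates from its mean by more than $\theta n$ with probability at most $2e^{-2\theta^2n}$. There are $\exp O(n^{d/(d+1)})$ choices of $(a,b,U,V)$. Taking $\theta=n^{-1/(3d+3)}$ shows that, with probability tending to one,
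$$|G_{ab}\cap(U\times V)|=p|U||V|+o(m^{d+1})\tag{2}$$
for all choices at once. The rest of the proof is deterministic given (2).

Let $H$ be a fixed simple bipartite graph, with each left vertex assigned to some $\mathcal I_a$ and each right vertex to some $\mathcal J_b$. Map its vertices independently and uniformly into their assigned sets. The probability that every edge maps into the corresponding $G_{ab}$ is $p^{e(H)}+o(1)$. To see this, replace the edge indicators by $p$ one at a time. When all vertices except the ends of the current edge are fixed, the remaining indicators restrict those ends to a set $U\times V$. So each replacement costs $o(1)$ by (2).

Form an $l^2$-uniform hypergraph on the disjoint union of the $G_{ab}$. A choice of one element from every $\mathcal I_a$ and every $\mathcal J_b$ determines $l^2$ boxes, and these form an edge if all are occupied. Put $\Delta=p^{l^2-1}m^{(d+1)(l-1)}$.

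Apply the count above to $K_{l,l}$, and to two copies of $K_{l,l}$ glued along an edge. It shows that the degrees in each $G_{ab}$ have mean $(1+o(1))\Delta$ and mean square $(1+o(1))\Delta^2$. By Chebyshev's inequality, all but an $o(1)$ fraction of the degrees are $(1+o(1))\Delta$. Every degree is at most $m^{(d+1)(l-1)}=O(\Delta)$. Two distinct boxes fix at least three of the $2l$ choices, so they share $O(\Delta/m)$ edges.

Pippenger's theorem gives $(1-o(1))pm^{d+1}\ge(1-\varepsilon)n$ disjoint edges. Pick one list entry from each box of each edge. Then $(x_{aa},s_{bb})$ and $\xi_{ab}$ lie in the same box, whose diameter is at most $\varepsilon n^{-1/(d+1)}$. ∎

### B. Construction of the Groups

**Theorem 1.** *For every coupling $\gamma$ and classifier $g$, there are groupings such that $E\|\hat\gamma_N-\gamma\|_{BL}\to0$ and, for every odd $k$,*
$$\int\Big(f(z)\Pr[g_N^k(z)\ne g(z)]-k\,u(z)\Big)_+dz\to0.\tag{3}$$

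The idea is to put two agreeing mixed rows, called *guards*, on opposite sides of each disagreeing record. The function $u$ measures the shortage of guards. All other mixed rows are piled onto a few *dump* points, which are harmless by Lemma 1.

*Proof.* It suffices to make the upper limits of the two quantities arbitrarily small for all odd $k\le K$, with $K$ fixed. A diagonal argument then gives a single sequence of groupings.

**Step 1: reduction to step functions.** Partition $\mathbb R^{d+1}$ into dyadic *cells* $C=I\times J$ of side $\tau$. A superscript $\tau$ denotes averaging over cells. Let $\tilde g$ take on each cell the more probable value of $g(Z)$ there. For a cell $C$ with $c=\tilde g(C)$, put
$$W_C=P(Z\in C,Y\ne c),\qquad Q_C=\gamma\big((X_1,S_2)\in C,\,Y_1=c\big),$$
$$U_C=\big(W_C-\tfrac{l-1}{2}Q_C\big)_+ ,$$
and let $\tilde u=U_C/|C|$ on $C$. As $\tau\to0$, cell averages converge in $L^1$ and $P(\tilde g\ne g)\to0$. Since $Q_C\ge\int_Cq_c$,
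$$\int(\tilde u-u)_+\le\sum_c\big(\|f_c^\tau-f_c\|_1+l\|q_c^\tau-q_c\|_1\big)+\int_{\tilde g\ne g}f^\tau\to0 .$$

Let $P^\tau$ be the law given by $f_0^\tau,f_1^\tau$. Independently couple each record to a surrogate of law $P^\tau$ with the same cell and label, so that the two differ with probability at most $\sum_c\|f_c^\tau-f_c\|_1$. We group the records in the same way as their surrogates.

Each changed record accounts for at most $4l$ rows in the symmetric difference of the two joins. The two classifiers agree at $z$ unless one of those rows is within $\rho_k(z)$ of $z$. By Lemma 1, the upper limit of their disagreement probability tends to zero with $\tau$, uniformly over groupings.

We may therefore fix a small $\tau$ and work with $P^\tau,\tilde g,\tilde u$ in place of $P,g,u$. Call a row *wrong* if its label differs from $\tilde g$ at its position.

**Step 2: allocation.** A *type* is a pair (cell, label), and a *pattern* $\pi$ is an $l$-tuple of types. Write $\gamma(\pi)$ for its probability. Fix a small $\sigma>0$ and a finite set $\Pi$ of patterns with $\gamma(\Pi)\ge1-\sigma$. Put
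$$\delta=\frac{\sigma}{l^2|\Pi|},\qquad n=\lfloor\delta N\rfloor,\qquad t_\pi=\Big\lfloor\frac{(1-\sigma)\gamma(\pi)}{l\delta}\Big\rfloor\quad(\pi\in\Pi),$$
and let $t_\pi=0$ outside $\Pi$. Then
$$\gamma(\pi)-l\delta t_\pi\ge0,\qquad\sum_\pi\big(\gamma(\pi)-l\delta t_\pi\big)\le3\sigma.\tag{4}$$

Create $t_\pi$ *jobs* of pattern $\pi$. Each job receives $l$ batches of $n$ records, with the types listed in $\pi$. All batches are disjoint and are taken in index order. Since $\gamma$ has marginals $P$, the demand for each type is at most $1-\sigma$ times its expected supply.

Suppose that the $a$th type of a job is $(I_a\times J_a,y_a)$. Call each ordered pair $a\ne b$ of that job an *outlet*, with cell $I_a\times J_b$ and label $y_a$. It will produce mixed rows with that cell and label. At most $l^2|\Pi|$ cells have outlets.

Let $o_C$ count the outlets with cell $C$ and label $\tilde g(C)$. By exchangeability and (4), the numbers $(l-1)Q_C-\delta o_C$ are nonnegative and sum to at most $3(l-1)\sigma$. In each cell, *select* in index order
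$$j_C=\min\{\lfloor o_C/2\rfloor,\ \lfloor(1-\sigma)W_C/\delta\rfloor\}$$
disjoint lists of $n$ wrong records. These lists may overlap the batches. We have
$$W_C-\delta j_C\le U_C+\tfrac12\big((l-1)Q_C-\delta o_C\big)+\sigma W_C+\delta\mathbf 1\{o_C>0\},$$
and hence
$$\sum_C(W_C-\delta j_C-U_C)_+\le2l\sigma.\tag{5}$$

By the law of large numbers, all batches and selected lists are available with probability tending to one. They depend only on the types of the records. Given the types, the positions are independent and uniform in their cells.

**Step 3: placement.** Fix $0<\varepsilon\le\sigma$, and let $e$ be the unit vector of the sensitive axis. Give every outlet a list of targets as follows.

- For each selected list $\Xi$ in $C$, take two unused outlets with cell $C$ and label $\tilde g(C)$. Give them the lists $\Xi+\sqrt\varepsilon\,re$ and $\Xi-\sqrt\varepsilon\,re$, shifting cyclically within $C$.
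- For each cell with outlets, draw one dump list of $n$ uniform points. Give this same list to all remaining outlets of the cell.

Given the types, each list is i.i.d. uniform in its cell. Apply Lemma 2 to each of the finitely many jobs, with its batches on the diagonal and its targets off the diagonal. Choose the lemma's parameter so that each job yields at least $(1-\varepsilon)n$ groups, whose mixed rows are within $\varepsilon r$ of their targets.

Group the remaining records arbitrarily. If any step fails, which has probability $o(1)$, group all records arbitrarily. By (4), the expected fraction of arbitrary groups is at most $4\sigma+o(1)$, and the pattern frequencies are within $O(\sigma)+o(1)$ of $\gamma$ in expected total variation. Therefore
$$E\|\hat\gamma_N-\gamma\|_{BL}=O(\tau+\sigma)+o(1),$$
for the actual records as well as for the surrogates.

Let $\mathcal E_N$ consist of the dump points, the rows of the arbitrary groups, and the selected records having a target that was unused or wrapped around its cell. There are at most $\sigma N$ dump points. When no step fails there are at most $l\varepsilon N$ unused targets. The expected number of wrapped targets is $o(N)$. Thus $E|\mathcal E_N|\le O(\sigma)N+o(N)$, with a constant depending only on $l$.

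**Step 4: the vote.** A selected record at $z_0\notin\mathcal E_N$ has two guards $z_\pm$, within $\varepsilon r$ of $z_0\pm\sqrt\varepsilon\,re$. Suppose that $|z-z_0|\le Lr$ and that neither guard is strictly closer to $z$ than $z_0$ is. Then
$$2(z-z_0)\cdot(z_\pm-z_0)\le|z_\pm-z_0|^2\le4\varepsilon r^2,$$
which gives $|(z-z_0)\cdot e|\le(2+L)\sqrt\varepsilon\,r$. Over all selected records, these slabs have total volume at most $2(2+L)(2L)^d\sqrt\varepsilon$.

Call $z$ *regular* if all of the following hold:

- $\rho_K(z)\le Lr$;
- $\operatorname{dist}(z,\mathcal E_N)>\rho_K(z)+r$;
- $z$ lies in no slab;
- $B(z,Lr)$ lies in a single cell.

The density $f^\tau$ is bounded, and the last condition fails with probability $o(1)$. So we can choose $\sigma$ and $L$ by Lemma 1, and then $\varepsilon$, to make the upper limit of $\Pr[Z\text{ is not regular}]$ as small as we wish.

Let $z\in C$ be regular, and suppose that none of the $k$ records of $C$ nearest to $z$ is wrong and unselected. The $k$ nearest rows lie in $B(z,\rho_k(z))$, so each is a true row or a guard in $C$. Guards are never wrong. Each wrong row among these $k$ therefore has a guard of its own that is strictly closer to $z$, and that guard is also among the $k$. Since $k$ is odd, $g_N^k(z)=\tilde g(z)$.

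Given the types, the positions of the records in $C$ are exchangeable. So the probability that one of the $k$ nearest is wrong and unselected is at most $k$ times the expected fraction of such records in $C$. This bound does not depend on $z\in C$, and it tends to $k(W_C-\delta j_C)/P(Z\in C)$.

By dominated convergence and (5), the upper limit in (3) is at most $2lk\sigma$ plus the upper limit of $\Pr[Z\text{ is not regular}]$. ∎

### C. Necessity of Two Guards

**Theorem 2.** *Suppose that $\Pr[g_N^1(Z)\ne g(Z)]\to0$ along an infinite sequence of values of $N$. Then some coupling satisfies $(l-1)q\ge2w$ almost everywhere.*

*Proof.* Every record lies in exactly one group, so $\gamma_N=E\hat\gamma_N$ is a coupling. Couplings form a tight, weakly closed family. Pass to a subsequence with $\gamma_N\to\gamma$.

Fix a label $c$, numbers $\beta,\varepsilon>0$, and a compact set $F\subset\{g=c,\ f\ge\beta\}$. Call record $i$ *isolated* if $Z_i\in F$, $Y_i\ne c$, no other record is within $2\varepsilon r$ of it, and $F$ fills at least $3/4$ of $B(Z_i,\varepsilon r/2)$. By Lebesgue's differentiation theorem and dominated convergence, the expected number of isolated records is
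$$N\int_Fw\,e^{-\omega(2\varepsilon)^{d+1}f}\,dz+o(N).$$
Their balls $B(Z_i,\varepsilon r)$ are disjoint and contain no other true rows.

Suppose that such a ball contains at most one row with label $c$. Then, on at least half of $B(Z_i,\varepsilon r/2)$, the point $Z_i$ is closer than every row with label $c$. So at least a quarter of this smaller ball lies in $F$ and has $g_N^1\ne g$. This adds at least $\beta\omega(\varepsilon/2)^{d+1}/(4N)$ to the disagreement probability. Hence the expected number of such balls is $o(N)$.

Every other isolated record has two mixed rows of label $c$ in its ball. There are $N(l-1)$ mixed rows in total. For the closed $\delta$-neighborhood $F^\delta$ of $F$, it follows that
$$\liminf_N\,(l-1)\,\gamma_N\big((X_1,S_2)\in F^\delta,\,Y_1=c\big)\ge2\int_Fw\,e^{-\omega(2\varepsilon)^{d+1}f}\,dz .$$
The event is closed, so the same lower bound holds for $\gamma$. Letting $\delta,\varepsilon\to0$ gives
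$$(l-1)\,\gamma\big((X_1,S_2)\in F,\,Y_1=c\big)\ge2\int_Fw .$$
By inner regularity, this holds for all Borel sets $F\subset\{g=c,\ f>0\}$. Removing the null set that carries the singular part gives $(l-1)q_c\ge2w$ almost everywhere on that set. Where $f=0$ there is nothing to prove. ∎

Together, the two theorems answer our question.

**Corollary 1.** *A classifier $g$ is enforceable if and only if some coupling satisfies*
$$(l-1)\,q\ge2w\quad\text{almost everywhere}.\tag{6}$$
*In that case, a single sequence of groupings has $\Pr[g_N^k(Z)\ne g(Z)]\to0$ for every odd $k$, and its group law tends to that coupling.*

## V. Bayesian Error on Chosen Groups

We first consider a publisher who wants to help the learner.

**Theorem 3.** *Fix an odd $k$. There is a grouping procedure, using only the training data, such that for every $P$ with a density,*
$$\limsup_NR_N^k-R^*\le k\,E\Big[(1-2R^*(Z))\Big(R^*(Z)-\tfrac{l-1}2\big(1-R^*(Z)\big)\Big)_+\Big].\tag{7}$$
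*Moreover:*

1. *If $l\ge3$, then $R_N^k\to R^*$.*
2. *If $l=2$, then $R_N^k\to R^*$ whenever $R^*(Z)\le1/3$ almost surely. For $k=1$ we always have $\limsup_NR_N^1\le R^*+1/48$.*
3. *If $l=2$ and $\eta$ is constant with $1/3<R^*<1/2$, then every sequence of groupings has $\liminf_NR_N^1>R^*$.*

For comparison, 1-NN on the original data has limiting excess error $E[R^*(Z)(1-2R^*(Z))]$, which can be as large as $1/8$ [4].

*Proof.* Take $g=g^*$ and the coupling whose $l$ records are equal. Then $w(z)=R^*(z)f(z)$ and $q(z)=(1-R^*(z))f(z)$. Theorem 1 and (1) give groupings that satisfy (7), but they depend on $P$.

To remove this dependence, compute histogram estimates $\hat f_c$ with $E\|\hat f_c-f_c\|_1\to0$ for all densities [18]. Choose the grouping whose $k$-NN classifier $h$ minimizes $\int\hat f_{1-h(z)}(z)\,dz$. For every $h$, this criterion is within $\sum_c\|\hat f_c-f_c\|_1$ of $R(h)$. So the chosen grouping is, in expectation, within $o(1)$ of the best one. This proves (7).

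Since $R^*(z)\le1/2$, the right side of (7) vanishes for $l\ge3$. For $l=2$ and $k=1$, the integrand is $(1-2t)(3t-1)_+/2$ with $t=R^*(Z)$. It vanishes for $t\le1/3$, and its maximum is $1/48$, at $t=5/12$.

In case 3, $g^*$ is constant, so every coupling has $\int q\le1-R^*<2R^*=2\int w$. Theorem 2 and (1) then exclude convergence to $R^*$ along any subsequence. ∎

The coupling used above makes the sensitive values in a group close together, but consistency does not require this. Instead, draw the pair $(X,g^*(Z))$ once, and draw $l$ records conditionally independently given that pair. Then $(X_1,S_2)=Z_2$ and $q\ge f/2\ge w$, so (6) again holds for $l\ge3$. The sensitive values of a group are now spread over a whole decision region.

We next consider a publisher who wants to mislead the learner. The result holds under the independence assumption used in [1].

**Theorem 4.**

1. *Let $X$ and $S$ be independent, and let $\beta\le P(Y=1\mid X)\le1-\beta$ with $\beta>0$. If $l\ge1+2/\beta$, every classifier is enforceable by groupings whose group law tends to $P^{\otimes l}$, as it does under random grouping. Every number in $[R^*,1-R^*]$ is then a possible limit of $R_N^k$.*
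2. *For $l=3$, there is a distribution with $X$ and $S$ independent and $R^*=0$, and there are groupings with $R_N^k\to1$ for all odd $k$. For $l=2$, $R_N^1\to1$ is impossible.*

*Proof.* For part 1, the coupling $P^{\otimes l}$ has $q\ge\beta f$, and $w\le f$. So (6) holds for every $g$. Flipping $g^*$ on $\{s\le t\}$ moves the error continuously from $R^*$ to $1-R^*$ as $t$ runs over $[-\infty,\infty]$.

For part 2, let $(X,S)$ be uniform on the unit cube. Split the range of $X$ into six equal parts, indexed by the two-element sets $T\subset\{1,2,3,4\}$. Split the range of $S$ into four equal parts, indexed by $t\in\{1,2,3,4\}$. Put $Y=\mathbf 1\{t\in T\}$.

Draw a uniform permutation $(t_1,t_2,t_3,t_4)$ and a fair bit $c$. For $a=1,2,3$, give record $a$ the index $t_a$. Give it the set $T_a=\{t_a,t_4\}$ if $c=1$, and the complement of that set if $c=0$. Draw the positions independently and uniformly within their parts.

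All three labels equal $c$, and $(T_1,t_1)$ is uniform on the 24 possible pairs, so this is a coupling. The pair $(T_1,t_2)$ is also uniform, and $\mathbf 1\{t_2\in T_1\}=1-c$. For $g=1-g^*$ we therefore have $q=w=f$, and (6) holds.

Finally, $R_N^1\to1$ forces $R^*=0$ and makes $1-g^*$ enforceable. Integrating (6) then gives $l-1\ge2$. ∎

In this example the limiting distribution of the rows of $D_A$ has Bayesian error $1/3$. The factor-two bound therefore fails whether it refers to the original or to the anatomized distribution.

The last result of this section shows that the density assumption cannot simply be dropped.

**Proposition 1.** *Suppose that $X$ has a density and that $S$ takes finitely many values. Let $p(s\mid x)=P(S=s\mid X=x)$, and let $R^*(z)$ be the smaller posterior class probability. Every sequence of groupings satisfies*
$$\liminf_NR_N^1-R^*\ge E\big[p(S\mid X)\,R^*(Z)(1-2R^*(Z))\big].$$

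*Proof.* Let $X_i$ be the training identifier nearest to $X$. If $S_i=S$, then $g_N^1(Z)=Y_i$ under any grouping. So the excess error is at least
$$E\big[(1-2R^*(Z))\,\mathbf 1\{S_i=S,\ Y_i\ne g^*(Z)\}\big].$$
For bounded measurable $\varphi$, we have $E|\varphi(X_i)-\varphi(X)|\to0$ [19, Ch. 5]. Apply this to the finitely many functions $\varphi(x)=P(S=s,Y=y\mid X=x)$. ∎

## VI. Anatomized 1-NN Convergence to the Bayesian Error

The procedure of Theorem 3 searches over all groupings and gives no rate. Larger groups allow a direct construction, in which a wrong record is surrounded by members of its own group.

**Theorem 5.** *Let $Z$ take values in $[0,1]^{d+1}$, with $f_0,f_1$ Lipschitz and $f\ge\beta>0$ on that cube. Let $l\ge6d+2$. The algorithm below runs in time $O(N\log N)$ and gives*
$$R_N^1-R^*=O\big(N^{-1/(d+3)}\big).$$
*The constant depends only on $d$, $l$, $\beta$ and the Lipschitz constant.*

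For Lipschitz $\eta$ and uniform $Z$, no classifier trained on $N$ unprotected records has a worst-case excess error of smaller order [20]. The rate is therefore minimax optimal.

*Algorithm.*

1. Let $\tau=1/\lceil N^{1/(d+3)}\rceil$. Cut $[0,1]^d$ into cubes $I$ of side $\tau$, colored like a chessboard, and cut $[0,1]$ into intervals $J$ of length $\tau$. For each $I$, fix a cube $I'=I\pm2\tau e_1$ inside $[0,1]^d$. On $I\times J$, let $\hat g$ be the majority label of the records in $I'\times J$.
2. For each $I$ and label $c$, let $A$ be the union of the intervals $J$ with $\hat g=c$ on $I\times J$. If $A\ne\emptyset$, call $I\times A$ a *zone* with label $c$. For this zone, cut $I$ into equal subcubes $B$, with the smallest side $h$ such that $Nh^d|A|\ge\log^2N$.
3. Independently give each record one of $4d+1$ equally likely *roles*. A role is either "spare" or a pair consisting of a direction $v\in\{\pm e_1,\dots,\pm e_d\}$ and a color.
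4. In each zone, process every $B$ whose $2d$ translates $B_v=B+(d+1)hv$ lie in $[0,1]^d$. Split the records of label $1-c$ in $B\times A$ into blocks of size $l-2d$. Complete the last block with spare records of label $c$ from $B\times A$. Turn each block into a group by adding, for each $v$, one record of label $c$ from $B_v\times A$ whose role is ($v$, color of $I$).
5. In each zone, group the remaining records of label $c$ among themselves as far as possible. Group whatever is left arbitrarily.

If step 4 runs out of records, or $N$ is too small for the steps to be defined, use any grouping.

*Proof.* The records can be distributed by sorting, which gives the running time. Since $N\tau^{d+1}\asymp\tau^{-2}$, we have $h=o(\tau)$ and $Nh^d|A|\asymp\log^2N$, uniformly over zones.

We first show that step 4 succeeds. A record with direction $v$ can be requested only from its own cube $I$ or from the neighboring cube in direction $-v$. These have different colors. So the record's role, label and position determine the only zone and subcube that can request it, and requests never conflict.

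By the Chernoff and Hoeffding bounds, with probability $1-O(1/N)$, every cell has order $N\tau^{d+1}$ records and a label frequency within $o(1)$ of $\eta$ on that cell. Fix $I$ and condition on the records with $X\in I'$, assuming these estimates for the cells over $I'$. This fixes the zones over $I$. The other $N-o(N)$ records are i.i.d. from $P$ conditioned on $X\notin I'$.

The sets $B\times A$ and $B_v\times A$ avoid $I'\times[0,1]$. On each of them, label $c$ has posterior probability at least $1/2-o(1)$. Their probabilities agree up to a factor $1+o(1)$, because $f$ is Lipschitz and bounded below.

Put $\mu=NP(Z\in B\times A)\asymp\log^2N$ and fix a small $\zeta>0$. By Chernoff's bound, the following hold except with probability $e^{-\Omega(\log^2N)}$:

- the set $B\times A$ has at most $(1/2+\zeta)\mu$ records of label $1-c$;
- if $B$ is processed, each of its $2d+1$ pools has at least $(1/2-\zeta)\mu/(4d+1)$ eligible records.

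Since $l-2d\ge4d+2$, the pools suffice when $\zeta$ is small and $N$ is large. By a union bound, these statements hold for all subcubes with probability $1-O(1/N)$. We work on this event.

Put $\rho=r\log N=o(\tau)$. The nearest row is within $\rho$ of the test point except with probability $O(1/N)$. It is of one of three kinds.

*A row of an arbitrary group.* Fewer than $l$ records of label $c$ are left in each zone, which gives $O(\tau^{-d})=O(N\tau^3)$ records in total. The other leftover records lie in unprocessed subcubes. These occur in $O(\tau^{1-d})$ zones, and occupy volume $O(\tau^{d-1}h|A|)$ in each. Also $h|A|\le(h^d|A|)^{1/d}$. By the first Chernoff estimate, they contribute $O(N^{1-1/d}\log^2N)$ records. The $\rho$-neighborhoods of all these rows therefore have probability
$$O\big((\tau^3+N^{-1/d})\log^{d+3}N\big)=o(\tau).$$

*A row $(X_i,S_j)$ of label $1-c$ from step 4.* For each $v$, its group also supplies a row $(X_i+b_v,S_j)$ with $\|b_v-(d+1)hv\|_\infty\le h$. For a test point $(x,s)$, put $y=x-X_i$ and choose $v$ with $y\cdot v=\|y\|_\infty$. Then $y\cdot b_v\ge h\|y\|_\infty$. If $(X_i,S_j)$ is the nearest row, then $2y\cdot b_v\le|b_v|^2=O(h^2)$, so $\|y\|_\infty=O(h)$.

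Such a row is thus nearest, within distance $\rho$, on a set of volume $O(h^d\rho)$. Each of the $O(\tau^{-d})$ zones has $O(N\tau^d|A|)$ of these rows. Their total probability is $O(\rho\log^2N)=o(\tau)$.

*Any other row.* This row carries the label of a zone and lies within $O(h)$ of that zone. So the prediction at $z$ equals $\hat g(C)$ for one of the at most $3^{d+1}$ cells $C$ touching the cell of $z$. Let $\hat\eta_C$ be the frequency of label 1 that defined $\hat g(C)$, taken as $1/2$ if there were no records. If $\hat g(C)\ne g^*(z)$, then $1-2R^*(z)\le2|\hat\eta_C-\eta(z)|$. Moreover,
$$E|\hat\eta_C-\eta(z)|=O\big(\tau+(N\tau^{d+1})^{-1/2}\big)=O(\tau).$$

Adding the three contributions in (1) gives $R_N^1-R^*=O(\tau)$. ∎

**Table I. Summary for 1-NN**

| Training data | Limiting error that can always be reached | Can the error tend to 1? |
|---|---|---|
| Original data | $2E[\eta(Z)(1-\eta(Z))]$, up to $R^*+1/8$ | No |
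| $D_A$, $l=2$ | At most $R^*+1/48$, but not always $R^*$ | No |
| $D_A$, $l=3$ | $R^*$ | Yes |

## VII. Conclusion

The choice of anatomy groups can determine what the nearest neighbor rule learns. A classifier can be enforced exactly when some coupling supplies two agreeing mixed rows for each disagreeing record. Groups of three suffice to close the Cover–Hart gap, and they can also reverse a noiseless classifier. Error guarantees for anatomized $k$-NN must therefore include an assumption on how the groups were formed.

Our results are asymptotic and concern continuous attributes. The groups are $l$-diverse, but we make no privacy claim against an adversary who exploits the grouping algorithm [21]. We leave open whether groups of three attain the minimax rate, and whether groups of two give consistency for some fixed $k>1$.

## References

[1] K. Mancuhan and C. Clifton, "K-nearest neighbor classification using anatomized data," arXiv:1610.06048, 2016.

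[2] K. Mancuhan and C. Clifton, "Statistical learning theory approach for data classification with ℓ-diversity," arXiv:1610.05815, 2016.

[3] X. Xiao and Y. Tao, "Anatomy: Simple and effective privacy preservation," *VLDB*, 2006.

[4] T. Cover and P. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inf. Theory*, 1967.

[5] A. Chen, C. Gentile, H. Kaplan, and T. Koren, "Supervised learning with hidden correspondences," arXiv:2612.02241, 2026.

[6] V. Iyengar, "Transforming data to satisfy privacy constraints," *KDD*, 2002.

[7] L. Chen, G. Fu, A. Karbasi, and V. Mirrokni, "Learning from aggregated data: Curated bags versus random bags," preprint, 2023.

[8] A. Kontorovich and R. Weiss, "A Bayes consistent 1-NN classifier," *AISTATS*, 2015.

[9] S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss, "Universal Bayes consistency in metric spaces," *Ann. Statist.*, 2021.

[10] L. Xue and S. Kpotufe, "Achieving the time of 1-NN, but the accuracy of k-NN," *AISTATS*, 2018.

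[11] A. Vartanian, W. Rosenbaum, and S. Alfeld, "Training-time attacks against k-nearest neighbors," arXiv:2208.07272, 2022.

[12] D. Ihara Centurion et al., "Geometric algorithms for k-NN poisoning," arXiv:2306.12377, 2023.

[13] I. Shumailov et al., "Manipulating SGD with data ordering attacks," *NeurIPS*, 2021.

[14] O. Cheong, S. Har-Peled, N. Linial, and J. Matoušek, "The one-round Voronoi game," *Discrete Comput. Geom.*, 2004.

[15] P. Frankl and V. Rödl, "Near perfect coverings in graphs and hypergraphs," *European J. Combin.*, 1985.

[16] N. Alon and J. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[17] L. Lovász, *Large Networks and Graph Limits*, AMS, 2012.

[18] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, 1985.

[19] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[20] Y. Yang, "Minimax nonparametric classification, Part I: Rates of convergence," *IEEE Trans. Inf. Theory*, 1999.

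[21] X. Xiao, Y. Tao, and N. Koudas, "Transparent anonymization: Thwarting adversaries who know the algorithm," arXiv:1003.5080, 2010.
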